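\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[A Nyquist-Type Bound for Dynamic Triggering]{A Nyquist-Type Bound for \\ Dynamic Event Triggering Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the traffic generated by Girard's dynamic event triggering mechanism under persistent disturbances and measurement noise. The mechanism is taken in its quadratic form, with relative threshold $\sigma<1$, positive parameters and positive initial value, and with no timer or dead zone. For every stable linear output feedback loop satisfying the usual small gain condition, and all perturbations of bandwidth $\Omega$, the long-run execution rate is bounded by an affine function of $\Omega$, whatever their amplitude. For small $\sigma$ and large $\Omega$ the bound is of order $\Omega/\sigma$, and no schedule with the same relative accuracy has a better order. The upper bound also holds, with an absolute constant, for bounded trajectories of Lipschitz state feedback loops in which the disturbance enters affinely. For unperturbed real analytic output feedback loops, we obtain a minimum inter-execution time along bounded trajectories, with no observability assumption. The main tool is a causal version of Bernstein's inequality.
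\end{abstract}

\maketitle

\section{Introduction}

An event triggering mechanism (ETM) can be put on a shared network only if one can bound the traffic that it generates. The static ETM of Tabuada~\cite{tabuada} transmits when the sampling error reaches a fraction $\sigma$ of the measured signal. The dynamic ETM of Girard~\cite{girard} uses an internal filter to enforce this condition on average only. Both have a minimum inter-execution time when the whole state is measured and there is no perturbation. The general guarantee in~\cite{girard} is deduced from the one for the static rule, and output feedback is mentioned there as a possible extension.

Outside this ideal setting there is no static guarantee to inherit. Arbitrarily small disturbances, or partial measurements, can make the executions accumulate in finite time~\cite{borgers,donkers}. Two remedies are standard, and they are applied to dynamic ETM as well. The first is a dead zone~\cite{donkers,petri,rodrigues}. It gives up convergence to the origin, and the guaranteed traffic depends on the amplitude of the signals. The second is a timer~\cite{abdelrahim,depersis,dolk}. It caps the traffic for all perturbations and is the simplest solution when only stability matters, but it gives up the bound on the relative sampling error. In unperturbed systems, one can also obtain a minimum inter-execution time by building a norm estimator or an observer residual into the threshold~\cite{baloul,liu,tanwani}. For the original dynamic ETM under persistent perturbations, the only general bound known to us uses the fact that the internal variable decays at most exponentially, as in~\cite{yi}. This excludes Zeno behavior but allows exponentially many executions.

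We show that, for band-limited perturbations, the original mechanism needs neither remedy. Let $\lambda,\theta>0$ be the parameters of its filter and let $N(T)$ be the number of executions up to time $T$. Our main estimate is
\begin{equation}\label{eq:main}
\limsup_{T\to+\infty}\frac{N(T)}{T}\le c\,\frac{\sqrt{1+\lambda\theta}}{\sigma(1-\sigma)^2}\Big(\Omega+L+\lambda+\frac1\theta\Big),
\end{equation}
where $\Omega$ is the bandwidth of the perturbations and $L$ is a Lipschitz constant of the loop. When $\Omega$ is large, this is a fixed multiple of the Nyquist rate $\Omega/\pi$. The mechanism does not know $\Omega$, and amplitudes play no role except through $L$. The two extreme tunings in~\cite{girard}, $\theta=0$ and the static limit $\theta=+\infty$, are excluded for a good reason: both can be Zeno under a constant disturbance.

The proof has two main ingredients. First, every execution adds a definite amount to the internal variable, which therefore keeps track of the recent peak of the measured signal. Second, the derivative of a band-limited signal is bounded, in the mean, by its recent peak. Bernstein's classical inequality involves the supremum over all times, including the future, and weighted versions such as~\cite{lubinsky} involve a fixed regular weight. Here the weight is determined by the past of the signal itself. Our proof borrows the use of subharmonic majorants from the theory of functions of exponential type~\cite{koosis}.

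Section~\ref{sec:2} deals with nonlinear systems. We prove (\ref{eq:main}), with an absolute constant $c$, for bounded trajectories of Lipschitz state feedback loops with band-limited forcing. We also obtain a minimum inter-execution time along bounded trajectories of unperturbed analytic output feedback loops. In Section~\ref{sec:3}, we prove (\ref{eq:main}) for linear output feedback loops under a small gain condition, with $c$ depending only on the order, and we show that the order $\Omega/\sigma$ cannot be improved by any schedule of the same accuracy. Section~\ref{sec:4} illustrates the results and the role of the assumptions.

\paragraph*{Notation}
Norms are Euclidean and $\R_0^+=[0,+\infty)$. Functions of class $\mathcal K_\infty$ are defined as in~\cite{girard}. We denote by $\B_\Omega$ the set of real vector signals on $\R$ whose Fourier transform, in the sense of tempered distributions, is supported in $[-\Omega,\Omega]$. By the Paley--Wiener--Schwartz theorem, these are the signals having an entire extension such that $\|b(z)\|e^{-\Omega|\im z|}$ grows at most polynomially. This set contains polynomials, sums of sinusoids of frequency at most $\Omega$, and almost every path of a finite variance stationary process with spectrum in $[-\Omega,\Omega]$. It is invariant under differentiation and under stable linear filters. Bandwidths add under multiplication.

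\section{Triggering Mechanisms for Perturbed Control Systems}\label{sec:2}

We consider a system with a disturbance $w$ and a measurement noise $v$:
\begin{equation}\label{eq:sys}
\dot x=f(x,u,w),\qquad y=h(x)+v,\qquad x\in\R^n,\ y\in\R^p .
\end{equation}
Given execution times $0=t_0<t_1<\cdots$, the input and the sampling error are
\begin{equation}\label{eq:hold}
u(t)=k(y(t_i)),\qquad e(t)=y(t_i)-y(t),\qquad t\in[t_i,t_{i+1}).
\end{equation}
If $t_i$ is the last execution time, we put $t_{i+1}=+\infty$. The state of a dynamic controller may be included in $x$. We assume that $f$ and $k$ are Lipschitz continuous on compacts, $h$ is continuously differentiable, $w$ is measurable and locally bounded, and $v$ is locally Lipschitz. We denote by $N(T)$ the number of executions in $[0,T]$.

\subsection{Static event triggering mechanisms}

The rule of~\cite{tabuada}, applied to the measured signal, is
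\begin{equation}\label{eq:static}
t_{i+1}=\inf\{t>t_i \mid \sigma^2\|y(t)\|^2-\|e(t^-)\|^2\le0\}.
\end{equation}
It keeps $\|y(t)\|\ge\|y(t_i)\|/(1+\sigma)$ on $[t_i,t_{i+1}]$. Hence a nonzero signal cannot reach zero in finitely many executions. In the setting of~\cite{girard,tabuada} this is harmless, because $y$ slows down as it approaches zero. A perturbation, or an unmeasured part of the state, can drive $y$ to zero at nonzero speed.

\subsection{Dynamic event triggering mechanisms}

We study the mechanism of~\cite{girard} with quadratic comparison functions and a linear filter:
\begin{gather}
\dot\eta=-\lambda\eta+\sigma^2\|y\|^2-\|e\|^2,\qquad\eta(0)=\eta_0,\label{eq:eta}\\
t_{i+1}=\inf\{t>t_i\mid \eta(t)+\theta(\sigma^2\|y(t)\|^2-\|e(t^-)\|^2)\le0\}.\label{eq:dynamic}
\end{gather}
Unless stated otherwise, we assume throughout that
$$
\sigma\in(0,1),\qquad\lambda>0,\qquad\theta>0,\qquad\eta_0>0 .
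$$
It is convenient to write
$$
\mu=\frac12\Big(\lambda+\frac1\theta\Big),\qquad
\zeta=\frac{\eta}{\theta\sigma^2},\qquad
\rho=\sqrt{\|y\|^2+\zeta},\qquad
g=\|y\|^2+\zeta-\frac{\|e\|^2}{\sigma^2}.
$$
The rule (\ref{eq:dynamic}) keeps $g\ge0$, and (\ref{eq:eta}) becomes
\begin{equation}\label{eq:zeta}
\dot\zeta=-2\mu\zeta+g/\theta .
\end{equation}
Therefore,
\begin{equation}\label{eq:slow}
\zeta(t)\ge e^{-2\mu(t-s)}\zeta(s)>0,\qquad 0\le s\le t .
\end{equation}
We have $\|y\|\le\rho$ and $\|e\|\le\sigma\rho$, and an execution occurs exactly when $\|e(t^-)\|=\sigma\rho(t)$. By (\ref{eq:slow}), executions cannot accumulate in finite time while $x$ stays bounded. Since $\eta\ge0$, the mechanism guarantees the relative accuracy
\begin{equation}\label{eq:accuracy}
\int_0^T\|e\|^2dt\le\eta_0+\sigma^2\int_0^T\|y\|^2dt,\qquad T\ge0 .
\end{equation}

\subsubsection{Stability analysis}

The argument of~\cite{girard} applies without change. Suppose that $V$ is smooth, positive definite and radially unbounded, and that for some $\alpha,\gamma\in\mathcal K_\infty$ and all $x,e,w,v$,
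\begin{equation}\label{eq:diss}
\nabla V(x)\cdot f(x,k(y+e),w)\le-\alpha(\|x\|)-\sigma^2\|y\|^2+\|e\|^2+\gamma(\|w\|+\|v\|),
\end{equation}
where $y=h(x)+v$. Then
\begin{equation}\label{eq:W}
\frac{d}{dt}(V+\eta)\le-\alpha(\|x\|)-\lambda\eta+\gamma(\|w\|+\|v\|).
\end{equation}
Hence solutions exist on $\R_0^+$, and the closed loop with state $(x,\eta)$ is input-to-state stable. The traffic bounds below use stability only through the boundedness, or polynomial growth, of the solution.

\subsubsection{Execution rate}

Given $\kappa\ge2\mu$, we define the \emph{envelope} of $\rho$ and an auxiliary function by
$$
M(t)=\max_{0\le s\le t}e^{-\kappa(t-s)}\rho(s),\qquad
D(t)=\int_0^te^{-\kappa(t-s)}\frac{g(s)}{\zeta(s)}\,ds .
$$
Both $e^{\kappa t}M(t)$ and $e^{\kappa t}D(t)$ are non-decreasing. The first lemma limits how far the threshold can fall below its envelope. A deep fall requires many executions, and after each of them the input $g$ of (\ref{eq:zeta}) stays large for some time.

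\begin{lemma}\label{lem:envelope}
Let $\omega\ge\kappa\ge2\mu$, $t\ge0$ and $\varepsilon=(1-\sigma)/8$. Assume that $\|\dot y(s)\|\le\omega e^{\kappa(t-s)}M(t)$ for almost all $s\in[0,t]$. Then
$$
M(t)^2\le\varepsilon^{-4}\big(1+\omega\min\{\theta,D(t)\}\big)\rho(t)^2 .
$$
\end{lemma}

\begin{proof}
We may assume that $\rho(t)<\varepsilon M(t)$. Let $s<t$ attain the maximum defining $M(t)$, and let $H=\rho(s)=e^{\kappa(t-s)}M(t)$. On $[s,t]$ we have $\rho\le H$ and $\|\dot y\|\le\omega H$. Moreover $\rho(t)<\varepsilon H$. By (\ref{eq:slow}), $\sqrt{\zeta(s)}\le e^{\kappa(t-s)}\rho(t)<\varepsilon H$, so that $\|y(s)\|\ge(1-\varepsilon)H$.

Let $s'\in(s,t)$ be the first time after $s$ at which $\rho=2\varepsilon H$, and let $j$ be the number of executions in $(s,s']$. Each of them changes the held value by at most $\sigma H$. Hence
$$
(1-3\varepsilon)H\le\|y(s)-y(s')\|\le\|e(s)\|+j\sigma H+\|e(s')\|\le\sigma H(1+j+2\varepsilon),
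$$
which gives $j\ge3\varepsilon/\sigma$.

Let $\delta=\varepsilon\sigma/(2\omega)$, so that $\mu\delta\le1/16$. If $t_i\in(s,s']$ and $t_i\le r\le\min\{t,t_i+\delta\}$, then $\|y(r)-y(t_i)\|\le\varepsilon\sigma H/2$ and, by (\ref{eq:slow}),
$$
\rho(r)\ge e^{-\mu\delta}\rho(t_i)-\|y(r)-y(t_i)\|>\varepsilon H .
$$
It follows that $t_i+\delta<t$, that there is no execution in $(t_i,t_i+\delta]$, and that $g\ge\frac34\varepsilon^2H^2$ on this interval. These $j$ intervals are disjoint, so $\int_s^tg\,dr\ge\frac34j\delta\varepsilon^2H^2\ge\varepsilon^4H^2/\omega$. Consequently,
$$
M(t)^2\le\varepsilon^{-4}\omega\int_0^te^{-2\kappa(t-r)}g(r)\,dr .
$$
The last integral is at most $\theta\zeta(t)$ by (\ref{eq:zeta}). It is also at most $D(t)\zeta(t)$, because $\zeta(r)\le e^{\kappa(t-r)}\zeta(t)$. Since $\zeta\le\rho^2$, the lemma follows.
\end{proof}

To use this lemma we must bound $\dot y$ by the past of $y$. Band-limited signals obey no such bound pointwise: every polynomial belongs to $\B_\Omega$, so on a finite interval they can approximate any continuous function. The following causal Bernstein inequality shows that a bound does hold in the mean.

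\begin{lemma}\label{lem:bernstein}
Let $\kappa>0$, $b\in\B_\kappa$ and $m(t)=\sup_{s\le t}e^{-\kappa(t-s)}\|b(s)\|$. For all sufficiently large $T$, there exists $\omega:\R\to[\kappa,+\infty)$ such that:
\begin{enumerate}
\item $1/\omega$ is $1$-Lipschitz;
\item $\int_0^T\omega^qdt\le c_q\,\kappa^qT$ for every $q\in(0,2)$;
\item $\|b(z)\|\le c\,e^{\kappa(t-s)}m(t)$ for all $t\in[0,T]$, $s\le t$ and $z\in\C$ with $|z-s|\le2/\omega(t)$.
\end{enumerate}
Here $c$ is an absolute constant and $c_q$ depends only on $q$.
\end{lemma}

The proof is in the appendix. By Cauchy's estimate, the third property gives $\|\dot b(t)\|\le c\,\omega(t)m(t)$, so $\omega$ plays the role of an instantaneous bandwidth.

The signal $y$ is not itself band-limited, since the held input is fed back. The next proposition only requires it to be band-limited up to an error of the size of its own envelope.

\begin{proposition}\label{pro:core}
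Let $\kappa\ge2\mu$, and consider a solution defined on $\R_0^+$. Assume that there exist $b\in\B_\kappa$ and $\Lambda,K>0$ such that, for almost all $t\ge0$,
\begin{equation}\label{eq:split}
\|y(t)-b(t)\|+\frac1\kappa\|\dot y(t)-\dot b(t)\|\le\Lambda M(t)+Ke^{-\kappa t}.
\end{equation}
Let $T_1=\max\{0,\mu^{-1}\log(K/\sqrt{\zeta(0)})\}$. There exists $c>0$, depending only on $\Lambda$, such that:
\begin{enumerate}
\item If $y$ grows at most polynomially, then
$$
\limsup_{T\to+\infty}\frac{N(T)}T\le c\,\frac{\kappa\sqrt{1+\lambda\theta}}{\sigma(1-\sigma)^2}.
$$
\item If $b=0$, then for all $t_i\ge T_1$,
\begin{equation}\label{eq:dwell}
t_{i+1}-t_i\ge\frac{\sigma(1-\sigma)^2}{c\,\kappa\sqrt{1+\theta\kappa}} .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
For $t\ge T_1$ we have $Ke^{-\kappa t}\le\sqrt{\zeta(0)}e^{-\mu t}\le M(t)$. Hence (\ref{eq:split}) gives, for $t\ge T_1$ and almost all $s\in[0,t]$,
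\begin{equation}\label{eq:split2}
\|y(s)-b(s)\|+\frac1\kappa\|\dot y(s)-\dot b(s)\|\le(\Lambda+1)e^{\kappa(t-s)}M(t).
\end{equation}
Also, $0\le g\le\rho^2$ and (\ref{eq:zeta}) give $|\dot\zeta|\le2\mu\rho^2$, so that
\begin{equation}\label{eq:rhodot}
|\dot\rho|\le\|\dot y\|+\mu\rho .
\end{equation}
The proof of the first statement is completed in the appendix.

If $b=0$, Lemma~\ref{lem:envelope} applies at every $t\ge T_1$ with $\omega=(\Lambda+1)\kappa$. Thus $\|\dot y\|\le\omega M\le\Gamma\rho$ after $T_1$, where $\Gamma=\varepsilon^{-2}\omega\sqrt{1+\theta\omega}$. By (\ref{eq:rhodot}), $|\dot\rho|\le2\Gamma\rho$. If $t_i\ge T_1$ and $\tau=t_{i+1}-t_i$ is finite, then
$$
\sigma\rho(t_{i+1})=\|y(t_{i+1})-y(t_i)\|\le\Gamma\rho(t_{i+1})\int_0^\tau e^{2\Gamma s}ds .
$$
Hence $2\Gamma\tau\ge\log(1+2\sigma)\ge\sigma$, which gives (\ref{eq:dwell}).
\end{proof}

We can now treat state feedback, which is the setting of~\cite{girard}, in the presence of perturbations.

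\begin{theorem}\label{th:nonlinear}
Let $h(x)=x$, and consider a solution of (\ref{eq:sys}), (\ref{eq:hold}), (\ref{eq:eta}), (\ref{eq:dynamic}) on $\R_0^+$ along which $y$ grows at most polynomially. Let $R\in(0,+\infty]$ bound the norms of $x,y,v,w$ on $\R_0^+$, and assume that
$$
\|f(x_1,k(y_1),w)-f(x_2,k(y_2),w)\|\le L(\|x_1-x_2\|+\|y_1-y_2\|)
$$
whenever $x_1,x_2,y_1,y_2,w$ have norm at most $R$. If the forcing term
$$
a(t)=f(-v(t),k(0),w(t))+\dot v(t)
$$
coincides on $\R_0^+$ with an element of $\B_\Omega$, then (\ref{eq:main}) holds with an absolute constant $c$.
\end{theorem}

\begin{proof}
Let $\kappa=\Omega+L+2\mu$. We extend $a$ to an element of $\B_\Omega$ and define $b(t)=\int_0^{+\infty}e^{-2\kappa s}a(t-s)ds$. Then $b\in\B_\Omega\subset\B_\kappa$ and $\dot b=-2\kappa b+a$. We have $\|\dot y-a\|\le L(\|y\|+\|y+e\|)\le3L\rho$. Hence $z=y-b$ satisfies
\begin{equation}\label{eq:z}
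\|\dot z+2\kappa z\|=\|2\kappa y+\dot y-a\|\le5\kappa M .
\end{equation}
Since $M(s)\le e^{\kappa(t-s)}M(t)$ for $s\le t$, integration gives $\|z(t)\|\le5M(t)+\|z(0)\|e^{-\kappa t}$. Using (\ref{eq:z}) again, we obtain (\ref{eq:split}) with $\Lambda=20$. Proposition~\ref{pro:core} concludes the proof.
\end{proof}

The assumption on $a$ holds if $v=0$, $w\in\B_\Omega$ and $f$ is affine in $w$. It also holds, with noise, if $f$ is a polynomial of degree $d\ge1$ in $(x,w)$ and $v,w\in\B_{\Omega/d}$. The remaining assumptions hold, for some $L$, whenever the perturbations and the solution are bounded. If $f$ and $k$ are globally Lipschitz, the bound is the same for all amplitudes and all initial conditions.

\begin{remark}
The forcing need not be exactly band-limited. Suppose that $a=a_1+a_2$ with $a_1\in\B_\Omega$. Define $b$ from $a_1$ as above, and let $m_0(t)=\max_{0\le s\le t}e^{-\kappa(t-s)}\|b(s)\|$. The theorem remains true for any $a_2$ with $\|a_2\|\le\kappa m_0/2$. Indeed, this adds $\kappa m_0/2$ to the right side of (\ref{eq:z}) and $m_0/2$ to the bound on $\|z\|$. From $\|b\|\le M+\|z\|$ we then get $m_0(t)\le12M(t)+2\|z(0)\|e^{-\kappa t}$, and (\ref{eq:split}) holds with $\Lambda=44$.
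\end{remark}

\subsubsection{Output feedback}

For analytic loops we obtain a minimum inter-execution time for an arbitrary analytic output map. Perturbations generated by an analytic autonomous system, such as constants and sinusoids, are covered by including that system in $x$. The proof uses two classical ideas from observer theory, an ascending chain of ideals and a high-gain scaling (see e.g.~\cite{gauthier}). No observer is implemented.

\begin{theorem}\label{th:analytic}
Let $w=0$ and $v=0$. Assume that $h$ and $X(x)=f(x,k(h(x)),0)$ are real analytic, and let $S\subset\R^n$ be compact. There exist $c,L>0$, depending only on $f,k,h,S$, with the following property. For all $\sigma,\lambda,\theta,\eta_0$, there exist $\tau>0$ and $T_1\ge0$ such that every solution of (\ref{eq:sys}), (\ref{eq:hold}), (\ref{eq:eta}), (\ref{eq:dynamic}) for which $x$ stays in $S$ satisfies $t_{i+1}-t_i\ge\tau$ for all $i$. Moreover, for $t_i\ge T_1$, the bound (\ref{eq:dwell}), which does not involve $\eta_0$, holds with $\kappa=L+2\mu$.
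\end{theorem}

\begin{proof}
In this proof, the constants $c_j$ depend only on $f,k,h,S$. Let $h_0=h$ and $h_{j+1}=(\partial h_j/\partial x)X$. The ring of germs of analytic functions at a point is Noetherian. Hence each point has a neighborhood on which, for some $d$, we have $h_d=\sum_{j<d}\Theta_jh_j$ with analytic matrices $\Theta_j$. Differentiating along $X$ gives such a relation for every larger $d$. By compactness, there is a single $d\ge2$ with $\|h_d\|\le c_1\sum_{j<d}\|h_j\|$ on $S$.

For $\kappa\ge1$, let $Z$ be the vector with blocks $Z_j=\kappa^{-j}h_j(x)$, $0\le j<d$. Since $\|e\|\le2\max_S\|h\|$, we have $\|\dot x-X(x)\|\le c_2\|e\|$. Therefore,
\begin{equation}\label{eq:Z}
\dot Z=\kappa A_0Z+\Delta,\qquad y=C_0Z,\qquad\|\Delta\|\le c_3(\|Z\|+\|e\|),
\end{equation}
where $A_0$ is the block shift and $C_0$ selects the first block. This pair is observable, so we can choose $J$ such that all eigenvalues of $A_0-JC_0$ equal $-3$. Let $\|\cdot\|_*$ be a quadratic norm in which the flow of this matrix contracts at rate $5/2$. Writing $A_0Z=(A_0-JC_0)Z+Jy$, we get
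$$
\frac d{dt}\|Z\|_*\le-\frac52\kappa\|Z\|_*+c_4\|Z\|_*+c_4\kappa\rho
$$
almost everywhere. Let $L=\max\{1,2c_4\}$ and $\kappa=L+2\mu$. Integration gives $\|Z(t)\|\le c_5(M(t)+e^{-\kappa t})$. The first block of (\ref{eq:Z}) then shows that (\ref{eq:split}) holds with $b=0$ and $\Lambda=K=c_6$. Proposition~\ref{pro:core} gives (\ref{eq:dwell}).

Finally, on $[0,T_1+1]$ we have $\|\dot y\|\le c_7$ and $\sigma\rho\ge\sigma\sqrt{\zeta(0)}e^{-\mu(T_1+1)}$. This bounds from below the inter-execution times that start before $T_1$.
\end{proof}

In particular, if such a loop satisfies (\ref{eq:diss}), the dynamic ETM gives convergence to the origin and a minimum inter-execution time on every compact set of initial conditions. This extends the stability theorem of~\cite{girard} to analytic output feedback.

\subsubsection{Choice of parameters}

Stability restricts only $\sigma$, and $\lambda$ is chosen according to the desired decay rate. The bound (\ref{eq:main}) tends to $+\infty$ both as $\theta\to0$ and as $\theta\to+\infty$. For every $\theta\in[1/(L+\lambda),1/\lambda]$, it is at most $3c(\Omega+L+\lambda)/(\sigma(1-\sigma)^2)$. Thus a single tuning, for instance $\theta=1/\lambda$, serves all bandwidths. This contrasts with the unperturbed case, where $\theta=0$ maximizes the minimum inter-execution time~\cite[Remark 1]{girard}.

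\section{The Case of Linear Systems}\label{sec:3}

A linear plant in feedback with a linear controller, static or dynamic, that receives the held measurement $y+e$ can be written as
\begin{equation}\label{eq:lin}
\dot x=Ax+Be+w,\qquad y=Cx+v,\qquad x\in\R^n .
\end{equation}
Here $A$ is the matrix of the closed loop without sampling, which we assume to be Hurwitz. The signal $w$ collects the disturbances and the effect $Bv$ of the noise. Let $G(s)=C(sI-A)^{-1}B$, and let $\|G\|_\infty$ be its $H_\infty$ norm. For $w,v\in\B_\Omega$ we have, on $\R_0^+$,
\begin{equation}\label{eq:decomp}
y=\bar y+y_0+Ge,\qquad\bar y(t)=v(t)+\int_0^{+\infty}Ce^{As}w(t-s)ds .
\end{equation}
The steady state response $\bar y$ belongs to $\B_\Omega$, the transient is $y_0(t)=Ce^{At}\xi$ for some $\xi\in\R^n$, and $Ge$ is the response of $G$ to $e$ from rest.

\subsection{Execution rate}

\begin{theorem}\label{th:linear}
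Consider (\ref{eq:lin}) with the ETM (\ref{eq:eta}), (\ref{eq:dynamic}). Assume that $\sigma\|G\|_\infty<1$, and let $L=\|A\|+\|B\|\|C\|$. Then the closed loop is input-to-state stable. For all $\Omega\ge0$, all $w,v\in\B_\Omega$ and all initial conditions, (\ref{eq:main}) holds with a constant $c$ depending only on $n$. If $w=0$ and $v=0$, then (\ref{eq:dwell}) holds for all sufficiently large $t_i$, with $\kappa=L+2\mu$.
\end{theorem}

\begin{proof}
By the strict bounded real lemma, there exist a positive definite matrix $P$ and $\beta>0$ such that
$$
2x^\top P(Ax+Be)+\sigma^2\|Cx\|^2-\|e\|^2\le-\beta\|x\|^2 .
$$
By Young's inequality, $V=x^\top Px$ satisfies (\ref{eq:diss}) with quadratic $\alpha$ and $\gamma$. Then (\ref{eq:W}) gives input-to-state stability, and shows that $y$ grows at most polynomially when $w,v\in\B_\Omega$.

Let $\kappa=\Omega+L+2\mu$. The term $Ge$ has too long a memory to be bounded by $M$. We therefore cancel the poles of $G$ with the scalar filter
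$$
F(s)=\frac{\det(sI-A)}{(s+2\kappa)^n}.
$$
For negative times, set $y=\bar y$, $y_0=0$ and $e=0$, so that (\ref{eq:decomp}) holds on $\R$. Let $b=F\bar y\in\B_\Omega$. Applying $F$ to (\ref{eq:decomp}) gives
\begin{equation}\label{eq:filtered}
y-b=(1-F)y+(FG)e+Fy_0 .
\end{equation}
In the variable $s'=s/\kappa$,
$$
1-F=\frac{(s'+2)^n-\det(s'I-A/\kappa)}{(s'+2)^n},\qquad
FG=\frac{C\adj(s'I-A/\kappa)B/\kappa}{(s'+2)^n}.
$$
Both are strictly proper. Since $\kappa\ge L$, the coefficients of their numerators are bounded in terms of $n$ only. Hence their impulse responses $\psi$ satisfy
$$
\|\psi(t)\|+\frac1\kappa\|\dot\psi(t)\|\le c_n\kappa e^{-3\kappa t/2},\qquad t\ge0 .
$$
For $0\le s\le t$, both $\|y(s)\|$ and $\|e(s)\|$ are at most $e^{\kappa(t-s)}M(t)$. Their contributions to (\ref{eq:filtered}) are thus bounded by $c_n'M(t)$. Since the derivative of $\psi*e$ is $\psi(0)e+\dot\psi*e$, and similarly for $y$, their contributions to the derivative of (\ref{eq:filtered}) are bounded by $c_n'\kappa M(t)$.

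The contribution of negative times is a polynomial multiplied by $e^{-2\kappa t}$. So is $Fy_0$, whose Laplace transform is $C\adj(sI-A)\xi/(s+2\kappa)^n$. Hence (\ref{eq:split}) holds for some $K$, with $\Lambda$ depending only on $n$. If $w=0$ and $v=0$, we can take $\Omega=0$, and then $b=0$. Proposition~\ref{pro:core} concludes the proof.
\end{proof}

\subsection{A lower bound for all schedules}

We now compare the dynamic ETM with every other way of achieving the accuracy (\ref{eq:accuracy}). The execution times below are arbitrary, and may be chosen with full knowledge of the future.

\begin{proposition}\label{pro:lower}
Assume that $\sigma(1+\|G\|_\infty)\le1/5$. Let $w,v$ be sinusoids of frequency $\Omega>0$ for which $\bar y\neq0$. For every sequence of execution times without finite accumulation point such that the solution of (\ref{eq:lin}) satisfies (\ref{eq:accuracy}),
$$
\liminf_{T\to+\infty}\frac{N(T)}T\ge\frac{\Omega}{20\,\sigma(1+\|G\|_\infty)} .
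$$
\end{proposition}

\begin{proof}
Let $\|\cdot\|_T$ be the norm of $L^2(0,T)$. From (\ref{eq:accuracy}), (\ref{eq:decomp}) and $\sigma\|G\|_\infty\le1/5$, we get $\|e\|_T\le\frac54\sigma\|\bar y\|_T+O(1)$. Let $z=\bar y-(y+e)=-(e+Ge+y_0)$. Then
$$
\|z\|_T\le\sigma'\|\bar y\|_T+O(1),\qquad\sigma'=\tfrac54\sigma(1+\|G\|_\infty)\le\tfrac14 .
$$
Since $y+e$ is constant between executions, $\dot z=\dot{\bar y}$ there.

Let $E$ be the mean value of $\|\bar y\|^2$. The mean values of $\|\dot{\bar y}\|^2$ and $\|\ddot{\bar y}\|^2$ are $\Omega^2E$ and $\Omega^4E$, and $\|\dot{\bar y}\|^2\le2\Omega^2E$ at all times. Let $\ell=4\sigma'/\Omega\le1/\Omega$. Let $\chi(t)$ be the minimum of $\ell$ and the distance from $t$ to the set $\{t_i\mid t_i\le T\}\cup\{T\}$. Since $\int_0^T(\ell-\chi)dt\le(N(T)+1)\ell^2$,
$$
\int_0^T\chi\|\dot{\bar y}\|^2dt\ge\Omega^2E\big(\ell T-2\ell^2N(T)\big)-O(1).
$$
On the other hand, integrating by parts between executions gives
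\begin{align*}
\int_0^T\chi\|\dot{\bar y}\|^2dt&=-\int_0^Tz^\top(\dot\chi\dot{\bar y}+\chi\ddot{\bar y})\,dt
\le\|z\|_T\big(\|\dot{\bar y}\|_T+\ell\|\ddot{\bar y}\|_T\big)\\
&\le2\sigma'\Omega ET+o(T)=\tfrac12\Omega^2E\,\ell T+o(T).
\end{align*}
Hence $N(T)\ge T/(4\ell)-o(T)$, which is the claim.
\end{proof}

Fix the loop, $\lambda$ and $\theta$. For small $\sigma$ and $\Omega\ge L+2\mu$, Theorem~\ref{th:linear} and Proposition~\ref{pro:lower} match up to a factor independent of $\sigma$ and $\Omega$. Thus $\Omega/\sigma$ is the order of the least worst-case rate at which the accuracy (\ref{eq:accuracy}) can be achieved over $\B_\Omega$. The dynamic ETM attains it for all these bandwidths at once.

\section{Example}\label{sec:4}

Consider the integrator $\dot x=u+w$ with $y=x$ and $u=-x(t_i)$. It has the form (\ref{eq:lin}) with $A=B=-1$, $C=1$ and $\|G\|_\infty=1$, so Theorem~\ref{th:linear} applies for every $\sigma\in(0,1)$.

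First let $w=r>0$ be constant and $x(0)=-r$. As long as the samples are negative we have $\dot x\ge r$, so this phase lasts at most one time unit. With the static ETM (\ref{eq:static}), $x(t_{i+1})=x(t_i)/(1+\sigma)$, and there are infinitely many executions before time $1$.

The same happens with the dynamic ETM if $\theta=0$ and $r$ is large enough. Suppose that $x(t_i)<0$, and follow $x$ without an execution until it reaches $0$. Along this segment, $\sigma^2x^2-e^2$ is decreasing and has the negative mean $(\sigma^2-1)x(t_i)^2/3$. Its integral against the increasing weight $e^{\lambda t}$ is therefore negative. For $i\ge1$ we have $\eta(t_i)=0$. For $i=0$ the integral is proportional to $r^2$, and it outweighs $\eta_0$ when $r$ is large. In both cases $\eta$ vanishes before $x$ does, so $x(t_{i+1})<0$, and the argument repeats.

For $0<\theta<+\infty$, by contrast, Theorem~\ref{th:analytic} applied to the state $(x,w)$ gives a minimum inter-execution time. Now let $w=r\sin\Omega t$ with $\Omega>0$, and take $\lambda=\theta=1$ and $\sigma\le1/10$. For every $r\ne0$ and every initial condition, we obtain
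$$
\frac{\Omega}{40\sigma}\le\liminf_{T\to+\infty}\frac{N(T)}T\le\limsup_{T\to+\infty}\frac{N(T)}T\le c\,\frac{\Omega+4}{\sigma},
$$
with an absolute constant $c$.

Finally, smoothness can replace neither the bandwidth assumption nor analyticity. Consider the signal
$$
y(t)=e^{-\lambda(t+1)/4}\big(\cos((t+1)^2),\ \sin((t+1)^2)\big),
$$
all of whose derivatives are bounded on $\R_0^+$. It may be regarded as noise on an uncontrolled system at rest, or as the output of $\dot x=-x^2$, $x(0)=1$, through a $C^\infty$ map $h$. From $\dot\zeta\le-\lambda\zeta+\|y\|^2/\theta$ we get $\zeta\le(2/(\lambda\theta)+o(1))\|y\|^2$. If $\sigma^2(1+2/(\lambda\theta))<1$, then eventually $\|e\|<\|y\|$, so that $y(t_i)^\top y(t)>0$ on $[t_i,t_{i+1})$. Every late half-turn of $y$ then contains an execution, and $N(T)$ grows at least like $T^2/\pi$.

\section{Conclusion}

The internal variable of~\cite{girard} gives a guarantee that the static rule lacks altogether. Under band-limited perturbations, it keeps the execution rate within a multiple of the sum of the perturbation, loop and filter bandwidths. We have proved this for linear output feedback and for Lipschitz state feedback, and we have shown that the order is optimal in the linear case. For unperturbed analytic loops, bounded trajectories have a minimum inter-execution time.

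We have not optimized the constants, so the bounds describe scaling and are not meant as numerical design values. Under general band-limited perturbations they concern the long-run rate, not individual inter-execution times. Non-quadratic comparison functions, nonlinear output feedback under general band-limited perturbations, and asynchronous decentralized mechanisms are not covered.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:bernstein}}

In this proof, $z=x+iy$ denotes a complex variable. We use three classical facts (see e.g.~\cite{garnett,koosis}).
\begin{itemize}
\item[(a)] (Phragm\'en--Lindel\"of.) A subharmonic function in a half-plane that has non-positive upper limits on the boundary line, and is bounded above by $O(\log(2+|z|))$, is non-positive.
\item[(b)] If $\psi\ge0$ is harmonic for $y>0$, then $\|\nabla\psi(z)\|\le\psi(z)/y$, and for $y,T>0$,
$$
\frac1\pi\int_\R\frac{T\,\psi(x+iy)}{x^2+T^2}\,dx\le\psi(i(T+y)).
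$$
\item[(c)] (Hardy--Littlewood.) If $\Psi$ is analytic for $y>0$ and $q>0$, then
$$
\int_\R\sup_{y>0}|\Psi(x+iy)|^qdx\le c_q\sup_{y>0}\int_\R|\Psi(x+iy)|^qdx .
$$
\end{itemize}

\begin{proof}
If $b=0$, take $\omega=\kappa$. Otherwise $m(0)>0$ by analyticity, and we normalize so that $m(0)=1$. Let $T\ge1/\kappa$ and $\varphi=\max\{\log m,-\kappa T\}$. The function $\varphi$ is continuous, $\varphi(x)+\kappa x$ is non-decreasing, and $\varphi=\log m$ on $[0,T]$. Let $\mathcal P\varphi$ be its Poisson integral, extended to $\C$ by continuity and by symmetry in the real axis. Since $b$ grows polynomially on $\R$,
\begin{equation}\label{eq:poisson}
-\kappa T\le\mathcal P\varphi(z)\le c_b\log(2+|z|),
\end{equation}
with $c_b$ independent of $T$. We define
$$
U(z)=\kappa|y|+\mathcal P\varphi(z).
$$

\emph{Step 1: $U$ is subharmonic on $\C$.} For $r\ge0$, the function $u_r(z)=\log\|b(z-r)\|-\kappa r$ is subharmonic and is at most $\varphi$ on $\R$. Applying (a) to $u_r-U$ in each half-plane gives
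\begin{equation}\label{eq:majorant}
u_r\le U\quad\text{on }\C .
\end{equation}
The constant $-\kappa T$ is also a subharmonic minorant of $U$. On $\R$, the function $U=\varphi$ is the supremum of these minorants. Hence $U$ satisfies the sub-mean value inequality at real points. It is continuous, and harmonic off $\R$, so it is subharmonic.

\emph{Step 2: the gradient of $U$ lies in a quadrant.} Since $\varphi(x)+\kappa x$ is non-decreasing, $\partial_xU\ge-\kappa$ for $y>0$. For $r>0$, the function $U(z)-U(\bar z+2ir)$ is subharmonic in the half-plane $y<r$, because its second term is harmonic there. It vanishes on the boundary line. By (\ref{eq:poisson}) and $|y|\le2r-y$, it is bounded above by $O(\log(2+|z|))$. By (a), it is non-positive. Since $r$ is arbitrary, $\partial_yU\ge0$ for $y>0$. The analytic function
$$
\Phi=\partial_xU+2\kappa-i\,\partial_yU,\qquad y>0,
$$
thus satisfies $\re\Phi\ge\kappa$ and $\im\Phi\le0$. Applying (b) to $-\im(\Phi^2)\ge0$ gives
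\begin{equation}\label{eq:pick}
|\Phi'(z)|\le\frac{|\Phi(z)|}{2y}.
\end{equation}
Applying (b) to $\mathcal P\varphi+\kappa T$ and using (\ref{eq:poisson}), we also find that $|\Phi(iy)|\le5\kappa$ for all $y\ge T$, provided $T$ is large enough.

\emph{Step 3: definition of $\omega$.} By (\ref{eq:pick}), the function $\log(y|\Phi(x+iy)|)$ has $y$-derivative at least $1/(2y)$, and $x$-derivative at most $1/(2y)$ in absolute value. Hence, for each $x$, it vanishes at a unique $y=\ell(x)>0$, and $|\ell'|\le1$ by the implicit function theorem. We define
$$
\omega(x)=1/\ell(x)=|\Phi(x+i\ell(x))|\ge\kappa .
$$
This gives the first property.

\emph{Step 4: the mean of $\omega^q$.} For $0<q<2$, the harmonic function $\re\big((e^{i\pi/4}\Phi)^q\big)$ lies between $\cos(q\pi/4)|\Phi|^q>0$ and $|\Phi|^q$. By (b), for every $y>0$,
$$
\int_\R\frac{T^2|\Phi(x+iy)|^q}{x^2+T^2}\,dx\le\frac{\pi(5\kappa)^qT}{\cos(q\pi/4)}.
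$$
We apply (c) to $\Psi(z)=\Phi(z)(T/(z+iT))^{2/q}$, using $|z+iT|^2\ge x^2+T^2$. For $x\in[0,T]$, the point $z=x+i\ell(x)$ satisfies $|z+iT|^2\le5T^2$, because $\ell\le1/\kappa\le T$. Thus $\omega(x)^q\le5\sup_y|\Psi(x+iy)|^q$, and the second property follows.

\emph{Step 5: the local bound.} Fix $t\in[0,T]$ and write $\ell=\ell(t)$. Integrating (\ref{eq:pick}) from $t+i\ell$, horizontally and then vertically, gives
$$
|\Phi(x+iy)|\le\frac{c}{\sqrt{\ell y}},\qquad|x-t|\le2\ell,\quad0<y\le2\ell .
$$
We have $\|\nabla U\|\le3|\Phi|$. Integrating along the path $t\to t+i\ell\to x+i\ell\to x+iy$ and using symmetry, we get $U(z)\le\varphi(t)+c$ whenever $|z-t|\le2\ell$. The third property now follows from (\ref{eq:majorant}) with $r=t-s$.
\end{proof}

\subsection*{Proof of the first statement of Proposition~\ref{pro:core}}

We first count the executions on an interval where $y$ is close to a polynomial.

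\begin{lemma}\label{lem:count}
Let $I=[s,t]$, let $\rho\ge\rho_0>0$ on $I$, and let $\Pi$ be a real vector polynomial of degree at most $d$, with $d\ge1$. The number of executions in $I$ is at most
$$
1+\frac{48}\sigma\left(d\log\Big(1+\frac{\|y(t)\|+\int_I\|\dot y\|}{\rho_0}\Big)+\frac1{\rho_0}\int_I\|\dot y-\dot\Pi\|\right).
$$
\end{lemma}

\begin{proof}
Suppose that $[t_i,t_{i+1}]\subset I$, and let $r=\rho_0+\|y(t_{i+1})\|\le2\rho(t_{i+1})$. On this interval the path of $y$ has length at least $\sigma\rho(t_{i+1})\ge\sigma r/2$. At arc length $l$ from its end point we have $\rho_0+\|y\|\le r+l$. Hence
\begin{equation}\label{eq:onestep}
\int_{t_i}^{t_{i+1}}\frac{\|\dot y\|}{\rho_0+\|y\|}\ge\log\Big(1+\frac\sigma2\Big)\ge\frac\sigma3 .
\end{equation}

For $\xi\in\R^p$, let $y_\xi=\xi^\top y$ and $\Pi_\xi=\xi^\top\Pi$. The interval $I$ splits into at most $d$ intervals on which $\dot\Pi_\xi$ has a constant sign. On each of them, $|\dot y_\xi|\le\pm\dot y_\xi+2|\dot y_\xi-\dot\Pi_\xi|$ with that sign. Therefore,
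\begin{equation}\label{eq:scalar}
\int_I\frac{|\dot y_\xi|}{\rho_0+|y_\xi|}\le2d\log\Big(1+\frac{|y_\xi(t)|+\int_I|\dot y_\xi|}{\rho_0}\Big)+\frac2{\rho_0}\int_I|\dot y_\xi-\dot\Pi_\xi| .
\end{equation}
Now let $\xi$ be a standard Gaussian vector. At each time, with probability at least $1/2$, we have both $|\dot y_\xi|\ge\|\dot y\|/2$ and $|y_\xi|\le2\|y\|$. The expectation of the left side of (\ref{eq:scalar}) is thus at least $\frac18\int_I\|\dot y\|/(\rho_0+\|y\|)$. On the right side we use Jensen's inequality and $\mathbb E|\xi^\top z|\le\|z\|$. Summing (\ref{eq:onestep}) over $i$ concludes the proof.
\end{proof}

\begin{proof}[Proof of the first statement]
Below, $c$ denotes constants that depend only on $\Lambda$. Let $T$ be large, and let $m$ and $\omega$ be given by Lemma~\ref{lem:bernstein}. We may increase $K$, and $T_1$ with it, so that $K\ge m(0)$.

\emph{Step 1: pointwise estimates.} Let $t\in[T_1,T]$. For $s\le0$, we have $e^{-\kappa(t-s)}\|b(s)\|\le Ke^{-\kappa t}\le M(t)$. Together with (\ref{eq:split2}), this gives $m(t)\le(\Lambda+2)M(t)$. By Lemma~\ref{lem:bernstein} and Cauchy's estimate,
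$$
\|\dot b(s)\|\le c\,\omega(t)e^{\kappa(t-s)}M(t),\qquad s\le t .
$$
By (\ref{eq:split2}) and $\omega\ge\kappa$, the same bound holds for $\dot y(s)$, for almost all $s\in[0,t]$. Lemma~\ref{lem:envelope} then gives
\begin{equation}\label{eq:ratio}
M(t)^2\le c\,\varepsilon^{-4}\big(1+\omega(t)D(t)\big)\rho(t)^2,\qquad t\in[T_1,T].
\end{equation}
Similarly $\|\dot y\|\le c\,\omega M$ almost everywhere on $[T_1,T]$, so that $|\dot\rho|\le c\,\omega M$ by (\ref{eq:rhodot}). Since $M(t)\le M(s)+\int_s^t|\dot\rho|$, Gronwall's inequality gives
\begin{equation}\label{eq:growth}
M(t)\le M(s)\exp\Big(c\int_s^t\omega\Big),\qquad T_1\le s\le t\le T .
\end{equation}

\emph{Step 2: a local count.} For $t\in[T_1+1/\kappa,T]$, let $I_t=[t-1/(2\omega(t)),t]$, and let $N_t$ be the number of executions in $I_t$. Let
$$
\rho_0=\min_{I_t}\rho,\qquad Q(t)=M(t)/\rho_0\ge1 .
$$
For $s\in I_t$, we have $\omega(s)\le2\omega(t)$, because $1/\omega$ is $1$-Lipschitz. We also have $D(s)\le e^{1/2}D(t)$, and $M(t)\le cM(s)$ by (\ref{eq:growth}). Applying (\ref{eq:ratio}) at a point of $I_t$ where $\rho=\rho_0$, we obtain
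\begin{equation}\label{eq:Q}
Q(t)^2\le c\,\varepsilon^{-4}\big(1+\omega(t)D(t)\big).
\end{equation}
Let $\Pi$ be the Taylor polynomial of $b$ at $t$ of degree $d=\lceil\log_2(2Q(t))\rceil$. On the disc of center $t$ and radius $2/\omega(t)$ we have $\|b\|\le cM(t)$, and $I_t$ lies within a quarter of this radius. By Cauchy's estimates, $\|\dot b-\dot\Pi\|\le c\,2^{-d}\omega(t)M(t)\le c\,\omega(t)\rho_0$ on $I_t$. With (\ref{eq:split2}) and Step 1, this gives
$$
\frac1{\rho_0}\int_{I_t}\|\dot y-\dot\Pi\|\le c\Big(1+\frac{\kappa Q(t)}{\omega(t)}\Big),\qquad
\|y(t)\|+\int_{I_t}\|\dot y\|\le c\,Q(t)\rho_0 .
$$
Lemma~\ref{lem:count} and the inequality $\log^2(2Q)\le c\,Q^{2/5}$, valid for $Q\ge1$, now yield
\begin{equation}\label{eq:local}
\omega(t)N_t\le\frac c\sigma\big(\omega(t)Q(t)^{2/5}+\kappa Q(t)\big).
\end{equation}

\emph{Step 3: summation.} Let $t_i\in[T_1+1/\kappa,T-1/\kappa]$. For $t\in[t_i,t_i+1/(3\omega(t_i))]$, the Lipschitz property gives $t_i\in I_t$ and $\omega(t)\ge\frac34\omega(t_i)$. Hence each such execution contributes at least $1/4$ to $\int\omega(t)N_t\,dt$, and
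$$
N(T-1/\kappa)\le N(T_1+1/\kappa)+4\int_{T_1+1/\kappa}^T\omega(t)N_t\,dt .
$$
Let $\tilde\omega=\omega/\kappa\ge1$ and $\tilde D=1+\kappa D$, so that $1+\omega D\le\tilde\omega\tilde D$. By (\ref{eq:Q}), (\ref{eq:local}) and H\"older's inequality, the last integral is at most
\begin{multline*}
\frac{c\,\kappa}{\sigma\varepsilon^2}\int_0^T\big(\tilde\omega^{6/5}\tilde D^{1/5}+\tilde\omega^{1/2}\tilde D^{1/2}\big)dt\\
\le\frac{c\,\kappa}{\sigma\varepsilon^2}\left[\Big(\int_0^T\tilde\omega^{3/2}\Big)^{4/5}\Big(\int_0^T\tilde D\Big)^{1/5}+\Big(\int_0^T\tilde\omega\Big)^{1/2}\Big(\int_0^T\tilde D\Big)^{1/2}\right].
\end{multline*}
By Lemma~\ref{lem:bernstein}, the integrals of $\tilde\omega$ and $\tilde\omega^{3/2}$ are at most $cT$. By Fubini's theorem and (\ref{eq:zeta}),
$$
\int_0^T\kappa D\,dt\le\int_0^T\frac g\zeta\,dt=(1+\lambda\theta)T+\theta\log\frac{\zeta(T)}{\zeta(0)} .
$$
Since $\dot\zeta\le-\lambda\zeta+\|y\|^2/\theta$, the function $\zeta$ grows at most polynomially. Thus $\int_0^T\tilde D\le3(1+\lambda\theta)T$ for large $T$, and
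$$
N(T-1/\kappa)\le N(T_1+1/\kappa)+\frac{c\,\kappa\sqrt{1+\lambda\theta}}{\sigma\varepsilon^2}\,T .
$$
As $T_1$ does not depend on $T$ and $\varepsilon=(1-\sigma)/8$, the statement follows.
\end{proof}

\end{document}
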